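# Rehearsal in the Brain: Which Distributions Can Neuronal Assemblies Retain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Assemblies of neurons in the NEMO model can record the frequencies of events and then sample from them, approximately. We ask what happens when the samples are fed back as further training. An exact sampler would become Pólya's urn and stay close to what it had learned forever. Assemblies do not. Under the logarithmic plasticity rule proposed for them, every learned distribution decays to the uniform distribution on a random subset of the outcomes, whose possible sizes are governed by an explicit sequence of thresholds. We then determine which distributions can be retained by any Hebbian rule at all. A distribution can be retained if and only if its nonzero probabilities are all equal, with the possible exception of a single smaller one. Thus some rule retains $(2/5,2/5,1/5)$, and no rule retains $(1/2,1/4,1/4)$.

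## 1 Introduction

An animal that generates behavior from a learned model also experiences that behavior. Infants hear their own babbling, and recalled events are themselves remembered. A mechanism for statistical learning will therefore be trained in part on its own output, a process we call *rehearsal*. Does the learned distribution survive rehearsal? If it does not, would a better plasticity rule save it?

We answer both questions for the mechanism of Dabagia, Mitropolsky, Papadimitriou and Vempala [1]. There, a context excites several assemblies, and noise and inhibition select one of them. For two outcomes, the authors show that the winning probability is a Gaussian CDF of the weight difference, which is numerically close to a softmax. A rule that makes each weight logarithmic in its number of presentations then reproduces the observed frequencies to within $1/25$. Their simulations show similar agreement for up to ten outcomes.

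If the softmax were exact, rehearsal would be Pólya's urn. After $t_0$ observations, the frequencies would typically move by only $O(t_0^{-1/2})$ during all later rehearsal. We show that the small discrepancy from the softmax decides the long-run behavior. Some outcomes may stop being produced, and all the others become equally likely (Theorem 1). A rehearsed Markov chain likewise decays to a simple random walk on a subgraph (Corollary 4).

Our main result concerns arbitrary Hebbian rules, with no smoothness or growth assumption (Theorem 2). Even a rule designed for a single target distribution can retain it only if it is a fair die, or a fair die with one additional rarer face. The reason is that the odds between two assemblies depend on their competitors. The stronger the competition, the more a given weight advantage is worth. A rule that is sensitive enough to keep common outcomes ahead of rare ones is then too sensitive to keep two rare outcomes level with each other.

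## 2 Background

### 2.1 Learning from One's Own Samples

NEMO was introduced in [2] as a model of computation by random connectivity, local inhibition and Hebbian plasticity. The guarantees of [1] concern externally supplied samples, and we know of no earlier study of rehearsal in this model. In machine learning, self-generated examples have been used to protect old memories [3], but recursive training can also cause model collapse [4]. In several settings, accumulating data instead of replacing it prevents collapse [5]. Here every observation is kept, and the distribution is still lost.

### 2.2 Related Work

Choosing the largest of several scores with Gaussian errors is Thurstone's model [6]. Yellott [7] showed that, with three or more alternatives, i.i.d. errors give exactly a softmax only if they are Gumbel. This excludes a rule that is exact for all distributions. It does not say which individual distributions can be maintained.

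**Reinforced processes.** Nonlinear Pólya urns usually draw a color with probability proportional to a function of its count. These urns are well understood [8, 9, 10]. In them the odds between two colors do not depend on the other colors, a property that fails here. For two outcomes and exactly logarithmic weights, our process belongs to the class studied by Hill, Lane and Sudderth [11].

The closest result to Theorem 1 is due to Benaïm, Raimond and Schapira [12]. They prove that a strongly vertex-reinforced walk on a complete graph equidistributes on a random subset, with a sequence of phase transitions. We follow their plan, which is to classify the fixed points and then use stochastic approximation [13, 14]. The expected maximum, our Lyapunov function, is a standard potential for random choice [15]. The classification needs new arguments because our choice probabilities have no closed form.

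We know of no analogue of Theorem 2. An arbitrary rule need not have a limiting differential equation, so the methods above do not apply. One step of our proof uses Rubin's exponential embedding [8].

## 3 A Model of Rehearsal

**Connectivity.** Fix $m\ge2$, $p\in(0,1)$ and $w_R>1$, and let $k\to\infty$. An area $M$ has $n$ neurons, where $mk\le n\le k^{O(1)}$, and contains disjoint assemblies $A_1,\dots,A_m$ of size $k$. A context $I$ consists of $k$ further neurons. Each synapse from $I\cup M$ to $M$, including loops, is present independently with probability $p$. Synapses inside an assembly have weight $w_R$, those from $I$ to $A_i$ have weight $w_i$, and all others have weight $1$.

**Sampling.** The context fires once, and the input of each neuron of $M$ receives independent $\mathcal N(0,\sigma^2kp)$ noise. The $k$ neurons with the largest inputs fire, forming the cap $C_0$. Each later cap consists of the $k$ neurons with the largest input from the previous cap, with ties broken in a fixed order. The sample is $i$ if $C_3=A_i$. If $C_3$ is not an assembly, the attempt is repeated. The analysis in [1] lets $\sigma$ grow, and for convenience we take $\sigma=k^{1/3}$.

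**Plasticity rules.** To *present* outcome $i$ is to fire $I$ and then $A_i$. This replaces $w_i$ by $w_i+\pi(w_i)$, where $\pi\ge0$ is the plasticity rule. As in the analysis of [1], only presentations change weights. The natural unit of weight is
$$\tau=\frac{c_m\sigma}{k\sqrt p},\qquad c_m=\frac{\sqrt{m-1}}{m\,\phi(z_m)},\qquad z_m=\Phi^{-1}(1-1/m),$$
where $\phi$ and $\Phi$ are the standard normal density and CDF. Write the weight after $N\ge1$ presentations as
$$w(N)=w(1)+\tau\,(f(N)-f(1)).$$
We call $f$ the *profile* of the rule. It is held fixed as $k\to\infty$, and $w(1)$ stays in a compact subset of $(1,\infty)$. Every profile is nondecreasing, and every strictly increasing function is the profile of some rule. We say that $f$ has *slope* $s\in(0,\infty)$ if $N(f(N+1)-f(N))\to s$.

The rule of [1] is $\pi(w)=\min\{\alpha,e^{\lambda(1+\beta-w)}\}$, with $\beta>0$ and $\alpha=\beta+\lambda^{-1}\log\lambda$. Under it, $y_N=\lambda(w(N)-w(1))$ satisfies $y_{N+1}=y_N+e^{-y_N}$. Hence $e^{y_{N+1}}-e^{y_N}\to1$, and so $N(y_{N+1}-y_N)\to1$. With $\lambda=1/(s\tau)$ this rule has slope $s$.

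**The rehearsal urn.** Initially each outcome has been presented at least once. A step of rehearsal draws a sample and presents it. We index time by the total number $t$ of presentations. Let $T(t)$ be the vector of counts and $x(t)=T(t)/t$ the vector of frequencies.

For scores $\mu\in[-\infty,\infty)^m$, not all $-\infty$, and independent standard normal variables $Z_i$, set
$$P_i(\mu)=\Pr\big(\mu_i+Z_i=\max_j(\mu_j+Z_j)\big).$$
The *rehearsal urn* is the process whose next draw has law
$$Q(t)=P\big(f(T_1(t)),\dots,f(T_m(t))\big).$$
It is the limit of rehearsal in NEMO by Lemma 10, an extension of [1, Theorem 1] that we include for completeness.

## 4 Theoretical Results

**Outline.** Theorem 1 describes the urn under logarithmic rules, and Theorem 2 treats all rules. Corollary 3 transfers these results to finite networks, and Corollary 4 applies Theorem 1 to Markov chains.

Let $u_S$ be the uniform distribution on $S$, and let $|\cdot|$ denote the Euclidean norm of a vector. Put $\kappa_1=0$ and
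$$\kappa_r=\frac r{r-1}\,\mathbb E\max(Z_1,\dots,Z_r)\qquad(r\ge2).$$

**Theorem 1 (Collapse to a Fair Die).** *Let $f$ have slope $s$, and fix any initial counts. Almost surely there is a nonempty $S\subseteq[m]$ such that $x(t)\to u_S$, $Q(t)\to u_S$, and the outcomes outside $S$ are drawn finitely often. A given set $S$ occurs with positive probability if $s\kappa_{|S|}<1$, and with probability zero if $s\kappa_{|S|}>1$.*

The sequence $\kappa_r$ is increasing and asymptotic to $\sqrt{2\log r}$. The first two thresholds for $s$ are $1/\kappa_2=\sqrt\pi/2\approx0.886$ and $1/\kappa_3=4\sqrt\pi/9\approx0.788$. For small $s$, at most $\exp((1+o(1))/(2s^2))$ outcomes survive, however many were learned. The calibration in the proof of [1, Corollary 2] corresponds to $s=\sqrt2/1.6\approx0.884$. That coin therefore ends up either fair or deterministic, and both can happen.

Call a distribution $q$ *retainable* if, for every $\delta>0$, some profile and some initial counts give positive probability to the event that $|x(t)-q|\le\delta$ for all $t$. The rule may depend on both $q$ and $\delta$.

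**Theorem 2 (Retainable Distributions).** *A distribution $q$ is retainable if and only if its positive entries are all equal, with the possible exception of a single smaller one. More precisely:*

*(a) If $q$ has this form, then for every $\delta>0$ there are a strictly increasing profile and initial counts such that $|x(t)-q|\le\delta$ for all $t$ with probability at least $1-\delta$.*

*(b) Otherwise there is $\delta>0$ such that, for every nondecreasing $f$ and all initial counts, almost surely $|x(t)-q|>\delta$ at arbitrarily late times.*

*(c) If $q$ has three distinct positive entries, there are $\delta,c,C>0$, depending only on $q$, with the following property. For every nondecreasing $f$ and all initial counts with total $t_0$, the probability that $|x(t)-q|\le\delta$ throughout $[t_0,t_0/\delta]$ is at most $Ce^{-ct_0}$.*

By (c), a generic distribution on three or more outcomes survives only a constant factor longer than it was trained, whatever the rule.

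**Corollary 3 (Finite Networks).** *Fix a profile and initial counts. For each fixed $t$, the law of rehearsal in NEMO up to time $t$ converges in total variation to that of the urn as $k\to\infty$.*

*Suppose also that $f$ has slope $s$, with $s\kappa_r\ne1$ for all $r\le m$. For each $\varepsilon>0$ there is $t_1$ such that the following holds in NEMO with probability at least $1-\varepsilon$, for all large $k$. For some $S$ with $s\kappa_{|S|}<1$,*
$$|x(t)-u_S|\le\varepsilon\qquad\text{whenever } t_1\le t\le\exp(k^{1/6}).$$

Enlarging the network thus does not postpone the collapse, since $t_1$ does not depend on $k$.

In the Markov chain architecture of [1], each state is the context for its successors. To model rehearsal there, give each state $j$ an independent urn over its learned successors, with slope $s_j$. A walk chooses each move by drawing from the urn at its current state.

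**Corollary 4 (Markov Chains).** *Almost surely, every state $j$ that is visited infinitely often eventually uses only a set $S_j$ of successors with $s_j\kappa_{|S_j|}\le1$, and uses them with equal limiting frequencies. With positive probability the walk is eventually periodic.*

## 5 Proofs

We prove the main statements first and the lemmas afterwards. Throughout, $\xi_{t+1}=T(t+1)-T(t)-Q(t)$ is a bounded martingale difference, and $f(y)$ means $f(\lfloor y\rfloor)$. For $s>0$, define on the probability simplex
$$H(x)=P(s\log x_1,\dots,s\log x_m).$$

Given $a,b\ge1$, let $\nu^z$ be a score vector with $a$ *high* entries equal to $0$, $b$ *low* entries equal to $-z$, and all other entries $-\infty$. Put
$$\Lambda(z)=\log\frac{P_{\rm high}(\nu^z)}{P_{\rm low}(\nu^z)},$$
the log odds of one high outcome against one low outcome. This function is strictly increasing, and $\Lambda(0)=0$. It is real analytic, because both probabilities are Gaussian measures of translates of fixed sets. For $z\ge0$ we have $P_{\rm high}\ge1/m$ and $P_{\rm low}\le\Phi(-z/\sqrt2)$, so $\Lambda(z)/z\to\infty$.

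### Proof of Theorem 1

*Convergence.* Since $f$ has slope $s$, we have $f(tx)-f(t)\to s\log x$ uniformly on $[\varepsilon,1]$ for each $\varepsilon>0$. Also $f(N')-f(N)\ge\frac s2\log(N'/N)-C$ for $N'\ge N$. Comparing outcome $i$ with the most frequent outcome and using the Gaussian tail gives
$$Q_i(t)\le Cx_i(t)^4.\tag{1}$$
The same bound holds for $H_i$. It follows that $Q(t)-H(x(t))\to0$ uniformly over states, so
$$x(t+1)-x(t)=\frac{H(x(t))-x(t)+\xi_{t+1}+o(1)}{t+1}.$$

We use the following result [13, Propositions 4.1 and 4.2, Remark 4.5, Corollary 6.6]. A recursion of this form converges almost surely to a fixed point of $H$, provided that $H$ is Lipschitz, has finitely many fixed points, and some continuous function increases strictly along every nonconstant orbit of $\dot x=H(x)-x$.

Lemma 6 supplies the first two conditions. For the third, take $V(x)=\mathbb E\max_i(s\log x_i+Z_i)$, which is continuous on the closed simplex. The flow preserves the support of $x$, and $\partial_iV=sH_i/x_i$ there. Hence
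$$\frac{dV}{dt}=s\sum_{x_i>0}\frac{H_i(H_i-x_i)}{x_i}=s\sum_{x_i>0}\frac{(H_i-x_i)^2}{x_i}.$$
So $x(t)$ converges to a fixed point, and $Q(t)$ has the same limit.

*Extinction.* By (1), there is $\varepsilon>0$ such that $x_i\le\varepsilon$ implies $Q_i\le x_i/2$. Start at any time and stop when $x_i>\varepsilon$. Then $T_i(t)\prod_{u<t}(1+\frac1{2u})^{-1}$ is a nonnegative supermartingale. Thus $T_i(t)=O(\sqrt t)$ almost surely on the event $x_i(t)\to0$. On that event (1) gives $\sum_tQ_i(t)<\infty$. By the conditional Borel–Cantelli lemma, $i$ is drawn finitely often.

*Excluded limits.* Let $q$ be a fixed point with support $S$. Suppose that $q\ne u_S$, or that $s\kappa_{|S|}>1$. By Lemmas 6 and 7, the urn containing only the outcomes in $S$ converges to $q$ with probability zero, from every state. Adding competitors can only decrease the probability of any given sequence of draws from $S$. So from every state of the full urn, the probability of converging to $q$ while drawing only from $S$ is zero. By extinction and a countable union over states, $x(t)\to q$ has probability zero.

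*Attained limits.* Let $s\kappa_{|S|}<1$, and take $\varepsilon$ so small that $u_S$ is the only fixed point within $\varepsilon$ of $u_S$. Every finite sequence of draws has positive probability, so the urn can be within $\varepsilon/2$ of $u_S$ at an arbitrarily late time. By Lemma 8 it then stays within $\varepsilon$ with positive probability, in which case it converges to $u_S$. ∎

### Proof of Theorem 2

**Part (a).** If $q=u_S$, take $f(N)=s\log N$ with $s\kappa_{|S|}<1$, take large initial counts, and apply Lemma 8.

Otherwise $q$ has $a$ high entries and one low entry, with ratio $\rho>1$. Choose $d$ with $\Lambda(d)=\log\rho$, and use the staircase profile
$$f(N)=d\lfloor\log_\rho N\rfloor-1/N.$$
Give each outcome with $q_i=0$ the initial count $1$. Its chance of being drawn for the first time at time $t$ is at most $\Phi((f(1)-f(t/m))/\sqrt2)$, which is summable. If the initial total is large, we may therefore delete these outcomes at an arbitrarily small cost in probability.

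Say that a count $N$ has *level* $\lfloor\log_\rho N\rfloor$. Stage $l$ is the period in which the low count has level $l$. Put $R=\rho^{l+1}$ and fix a small $\varepsilon>0$. Suppose that the high counts begin the stage at $R(1-y_i)$, with $y_i\in[\varepsilon/2,2\varepsilon]$. All outcomes then have level $l$. Follow the urn until the stage ends or some count reaches level $l+2$, which takes $O(R)$ draws.

Up to factors $1+O(1/R)$, the odds of a high outcome against the low one are:

- equal to $1$ while that outcome has level $l$;
- between $1$ and $\rho$ once it has level $l+1$, by Lemma 5;
- equal to $\rho$ once all high outcomes have level $l+1$.

By Azuma's inequality, with probability $1-O(e^{-cR^{1/3}})$ all partial sums of $\xi$ in this period are $O(R^{2/3})$. The statements about counts in the next paragraph hold up to errors of that order.

Write the low count as $R(1/\rho+u)$, where $0\le u\le1-1/\rho$. High outcome $i$ reaches level $l+1$ at $u=y_i$. For $u\ge y_{\max}$, its count lies between $R(1+\rho(u-y_{\max}))$ and $R(1+\rho(u-y_i))$. It therefore does not reach level $l+2$, and it ends the stage between $\rho R(1-y_{\max})$ and $\rho R(1-y_i)$.

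So the parameters $y_i'$ of the next stage satisfy
$$y_i-O(R^{-1/3})\le y_i'\le y_{\max}+O(R^{-1/3}).$$
These errors and the failure probabilities are summable over stages. Start at the beginning of a late stage, with all $y_i=\varepsilon+O(1/R)$. Then with probability at least $1-\delta$ the $y_i$ remain in $[\varepsilon/2,2\varepsilon]$ forever. Every high count is then always $\rho+O(\varepsilon)$ times the low count, which proves (a).

**Part (c).** Call a path *$\delta$-tame* if $t_0\ge1/\delta$ and, throughout $[t_0,t_0/\delta]$,
$$|x(t)-q|\le\delta\qquad\text{and}\qquad\Big|\sum_{u=t_0}^{t-1}\xi_{u+1}\Big|\le\delta t.$$
By Azuma's inequality the second bound fails with probability at most $Ce^{-ct_0}$, uniformly in $f$. It suffices to find a $\delta$ for which no profile has a $\delta$-tame path.

Suppose instead that there are such profiles and paths along a sequence $\delta\to0$. For each, put $N=t_0/\sqrt\delta$ and define the nondecreasing functions
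$$F^\delta(v)=f(Ne^v)-f(N),\qquad\mu_i^\delta(v)=f\big(T_i(\lfloor Ne^v\rfloor)\big)-f(N).$$
Their domains exhaust $\mathbb R$, and $\mu_i^\delta\le F^\delta$. Tameness gives $\sum_{u=t}^{t'-1}Q(u)=(t'-t)q+O(\delta t')$. Hence for all $v<v'$,
$$\int_v^{v'}P(\mu^\delta(y))\,e^y\,dy\longrightarrow(e^{v'}-e^v)\,q.\tag{2}$$

We first show that $F^\delta$ is locally bounded. Take $q_i>q_j>0$, let $\Delta=\log(q_i/q_j)$, and fix $v$. For small $\delta$ and all $y$ with $v-\log q_j-y\in[\Delta/8,3\Delta/8]$, monotonicity gives
$$\mu_i^\delta(y)-\mu_j^\delta(y)\ge F^\delta(v+\Delta/2)-F^\delta(v).$$
If the right side tended to infinity along a subsequence, then $P_j(\mu^\delta(y))$ would tend to zero on this interval, contrary to (2). Since $F^\delta(0)=0$, local boundedness follows.

By Helly's selection theorem, pass to a subsequence on which $F^\delta\to F$ and $\mu_i^\delta\to\mu_i$ pointwise, allowing $\mu_i=-\infty$. If $q_i>0$, then $\mu_i(v)=F(v+\log q_i)$ for all but countably many $v$. By (2), $P(\mu(v))=q$ for almost every $v$.

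The equation $P(\mu)=q$ forces $\mu_i=-\infty$ off the support of $q$. It also determines the other scores up to a common shift. Indeed, if $\mu-\mu'$ is nonconstant on the support, an index maximizing it has $P_i(\mu)>P_i(\mu')$. Fix a solution $\nu$. Then, whenever $q_i>q_j>0$,
$$F(v+\log q_i)-F(v+\log q_j)=\nu_i-\nu_j>0\quad\text{for almost every }v.$$
Iterating this identity and using monotonicity gives
$$\lim_{v\to\infty}\frac{F(v)}v=\frac{\nu_i-\nu_j}{\log q_i-\log q_j}.$$
The left side does not depend on the pair. Calling it $s$, we obtain $\nu_i=s\log q_i+\text{const}$, so $H(q)=q$. By Lemma 6, $q$ has at most two distinct positive entries, a contradiction.

**Part (b).** If $q$ has three distinct positive entries, (b) follows from (c). In the remaining case, $q$ has $a\ge1$ high entries $\rho q_0$ and $b\ge2$ low entries $q_0>0$, with $\rho>1$. Choose $d$ with $\Lambda(d)=\log\rho$, so that $P(\nu^d)=q$.

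Fix $\eta>0$ small in terms of $q$, and then $\delta$ small in terms of $\eta$ and $q$. Let $\mathcal B$ be the closed $\delta$-ball about $q$. Suppose that, for some $f$ and some initial counts, the urn stays in $\mathcal B$ forever with positive probability. It is enough to derive a contradiction. We will show that the low outcomes reinforce themselves superlinearly and must separate.

*Step 1: increments of $f$.* For all large $y$,
$$f(\rho e^{-\eta}y)-f(y)\le d+\eta,\qquad f(\rho e^{\eta}y)-f(y)\ge d-\eta.\tag{3}$$
To see this, fix a path that stays in $\mathcal B$ and on which the partial sums of $\xi$ are $o(t)$. On any late time window of the form $[t,e^{\eta/3}t]$, the average of $Q$ along this path is $q+O(\delta/\eta)$.

On the window where $tq_0\in[e^{-2\eta/3}y,e^{-\eta/3}y]$, the low counts are at most $y$ and the high counts are at least $\rho e^{-\eta}y$. If the first inequality failed, the total probability of the low outcomes would be at most $bP_{\rm low}(\nu^{d+\eta})<bq_0$ throughout the window. This is impossible for small $\delta$.

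On the window where $tq_0\in[e^{\eta/3}y,e^{2\eta/3}y]$, the low counts are at least $y$ and the high counts are at most $\rho e^\eta y$. If the second inequality failed, the high outcomes would have total probability at most $aP_{\rm high}(\nu^{d-\eta})<a\rho q_0$. This is also impossible, and (3) follows.

*Step 2: a lower bound on the odds.* Let $\Gamma$ be the convex function on $[0,d+\eta]$ from Lemma 9. Put $\rho_*=\rho e^{-2\eta}>1$ and $h_N=f(\rho_*N)$. For a large $N_0$, define $W(N_0)=1$ and
$$\log\frac{W(N+1)}{W(N)}=\Gamma(h_N-f(N))-\Gamma(h_N-f(N+1))\qquad(N\ge N_0).$$
The arguments of $\Gamma$ lie in $[0,d+\eta]$ by (3), and $W$ is nondecreasing.

Consider any late state in $\mathcal B$. Let $i\ne j$ be low outcomes with the largest and smallest low counts, and put $h=f(\rho_*T_i)$. For small $\delta$ we have $\rho_*T_i\le\rho e^{-\eta}T_j$, and every high count exceeds this. Thus all high scores are at least $h$, and $h-f(T_j)\le d+\eta$. Lemma 9 gives
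$$\log\frac{Q_i}{Q_j}\ge\sum_{N=T_j}^{T_i-1}\big[\Gamma(h-f(N))-\Gamma(h-f(N+1))\big]\ge\log\frac{W(T_i)}{W(T_j)}.\tag{4}$$
The last inequality uses $h\ge h_N$ and the convexity of $\Gamma$.

*Step 3: $W$ is superlinear.* Set $N_{l+1}=\lfloor\rho_*N_l\rfloor$, so that $N_l=\Theta(\rho_*^l)$. For $N_l\le N<N_{l+1}$ we have $h_N\ge f(N_{l+1})$. Convexity and telescoping give
$$\log\frac{W(N_{l+1})}{W(N_l)}\ge\Gamma\big(f(N_{l+1})-f(N_l)\big).$$
Summing and applying Jensen's inequality,
$$\log W(N_l)\ge l\,\Gamma\Big(\frac{f(N_l)-f(N_0)}l\Big).$$
By the second part of (3), the argument of $\Gamma$ has lower limit at least
$$(d-\eta)\frac{\log\rho-2\eta}{\log\rho+\eta}=d-O(\eta).$$
By Lemma 9, $\Gamma(d-O(\eta))\ge\log\rho+cd^2-O(\eta)$. This exceeds $\log\rho$ for small $\eta$, and the constants depend only on $q$. Hence $W(N_l)\ge\rho^l$ for large $l$, and
$$\sum_{N\ge N_0}\frac1{W(N)}\le\sum_l\frac{N_{l+1}}{W(N_l)}<\infty.$$

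*Step 4: the low outcomes separate.* Start from any late state in $\mathcal B$. Let $T_+$ and $T_-$ be the largest and smallest low counts. Until it leaves $\mathcal B$, run the urn in continuous time with total rate $W(T_-)/Q_j$, where $j$ is a low outcome with count $T_-$.

Then $T_-$ increases at rate $W(T_-)$ if the minimum is attained once, and at rate zero otherwise. By (4), $T_+$ increases at some rate $r\ge W(T_+)$. Since $b\ge2$, no draw increases both.

Construct birth processes $X$ and $Y$, started at $T_+$ and $T_-$, as follows. When $X=T_+$, let $X$ follow each jump of $T_+$ with probability $W(X)/r$. When $Y=T_-$ and the minimum is attained once, let $Y$ jump with $T_-$. At all other times, let them use independent clocks of rates $W(X)$ and $W(Y)$. They never jump together, so they are independent birth processes with rates $W$. Until the urn leaves $\mathcal B$, we have $X\le T_+$ and $Y\ge T_-$.

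By Step 3 both processes explode in finite time. The explosion times have continuous laws and $X$ starts no lower than $Y$, so $X$ explodes strictly first with probability at least $1/2$. On this event the urn leaves $\mathcal B$, because $T_+/T_-$ is bounded in $\mathcal B$.

Thus the exit probability is at least $1/2$ from every late state. By Lévy's zero–one law, the urn stays in $\mathcal B$ forever with probability zero, a contradiction. ∎

### Proof of Corollary 3

The first claim follows by applying Lemma 10 to finitely many steps. For the second, we may assume that $\varepsilon$ is small. By Theorem 1, for every large $t_1$ the urn is, with probability at least $1-\varepsilon/3$, within $\varepsilon/2$ of some $u_S$ with $s\kappa_{|S|}<1$ at time $t_1$. By the first claim, the same holds in NEMO up to an error $o(1)$.

Until time $\exp(k^{1/6})$ all scores are $O(k^{1/6})$. So on a graph satisfying Lemma 10, the law of each sample from time $t_1$ on is as close as we wish to $H(x(t))$, once $t_1$ and $k$ are large. Now apply Lemma 8. ∎

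### Proof of Corollary 4

Generate the infinite sequence of draws of each urn in advance, and let the walk read the next entry at each visit. Apply Theorem 1 to each sequence. By independence, with positive probability every $S_j$ is a singleton, and the walk is then eventually periodic. ∎

### Lemmas

Put $g=\phi/\Phi$, and define
$$\psi_\mu(y)=\int_{\mathbb R}g(u-y)\prod_j\Phi(u-\mu_j)\,du,\qquad\ell_\mu=(\log\psi_\mu)'.$$
Conditioning on $Z_i$ shows that $P_i(\mu)=\psi_\mu(\mu_i)$. For finite $\mu_i,\mu_j$, therefore,
$$\log\frac{P_i(\mu)}{P_j(\mu)}=\int_{\mu_j}^{\mu_i}\ell_\mu(y)\,dy.\tag{5}$$

**Lemma 5.** *We have $\ell_\mu(y)>0$, and $\partial\ell_\mu(y)/\partial\mu_j>0$ for each finite $\mu_j$. Moreover $\ell_\mu'(y)=-\sum_j\partial\ell_\mu(y)/\partial\mu_j<0$. In particular, if $\mu_i\ge\mu_j>-\infty$, then $P_i/P_j$ is nondecreasing in every other score.*

*Proof.* The normal hazard rate $g(-z)$ is strictly convex, with derivative in $(0,1)$ [16]. So $g$ is strictly decreasing, and $\chi(z)=-g'(z)/g(z)=z+g(z)$ is positive and strictly increasing. Let $U$ have density proportional to the integrand defining $\psi_\mu(y)$. Differentiating under the integral, which the Gaussian tails permit, gives
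$$\ell_\mu(y)=\mathbb E\chi(U-y),\qquad\frac{\partial\ell_\mu(y)}{\partial\mu_j}=\operatorname{Cov}\big(\chi(U-y),-g(U-\mu_j)\big).$$
Two strictly increasing functions of $U$ have positive covariance. The formula for $\ell_\mu'$ holds because shifting $y$ and all scores together changes nothing. The last claim follows from (5). ∎

**Lemma 6.** *The map $H$ is $C^1$ on the closed simplex and has finitely many fixed points. Each has at most two distinct positive entries. The operator norm of $DH(u_S)$ is $s\kappa_{|S|}$. Suppose $q$ is a fixed point with support $S$, and either $q\ne u_S$ or $s\kappa_{|S|}>1$. Then $DH(q)$ has an eigenvalue greater than $1$ tangent to the face spanned by $S$.*

*Proof.* Extend $H$ to the nonnegative orthant minus the origin by the same formula. It is homogeneous of degree zero. The derivatives $\partial P_i/\partial\mu_j$ sum to zero over $i$ and are nonpositive for $i\ne j$. Hence
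$$\Big|\frac{\partial P_i}{\partial\mu_j}\Big|\le\frac{\partial P_j}{\partial\mu_j}=\mathbb E[Z_j\mathbf 1_{j\text{ wins}}]\le\sqrt{P_j}.$$
Since $H_j(x)=O(x_j^4)$ near the simplex, $\partial H_i/\partial x_j\to0$ as $x_j\to0$. So $H$ is $C^1$, and the rows and columns of $DH(x)$ outside the support of $x$ vanish.

Let $H(q)=q$ and $\mu=s\log q$. Every finite $\mu_i$ solves $\log\psi_\mu(y)=y/s$. The left side is strictly concave by Lemma 5, so there are at most two solutions. A nonuniform fixed point is thus determined by its high and low sets and a solution $d>0$ of $\Lambda(d)=d/s$. There are finitely many solutions, because $\Lambda$ is analytic on $\mathbb R$ and superlinear.

Suppose $q_i=q_j>0$ with $i\ne j$. Perturbing $q$ along $e_i-e_j$ leaves $\prod_l\Phi(u-\mu_l)$, and hence $\psi_\mu$, unchanged to first order. So $e_i-e_j$ is an eigenvector of $DH(q)$ with eigenvalue $s\ell_\mu(\mu_i)$. There are now three cases.

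*Uniform on $r\ge2$ outcomes.* Here $U-\mu_i$ is distributed as $M_r=\max(Z_1,\dots,Z_r)$. Integration by parts gives
$$\mathbb EM_r=r(r-1)\int\phi^2\Phi^{r-2}=(r-1)\mathbb Eg(M_r).$$
Thus $\ell_\mu(\mu_i)=\mathbb E\chi(M_r)=\kappa_r$, which also shows that $\kappa_r$ increases. By homogeneity, $DH(u_S)$ is $s\kappa_r$ times the orthogonal projection onto the vectors supported on $S$ with sum zero. For $r=1$ it vanishes.

*At least two low outcomes.* By (5), the mean of $\ell_\mu$ between the low and high scores is $1/s$. Since $\ell_\mu$ is strictly decreasing, $s\ell_\mu(\mu_{\rm low})>1$.

*Exactly one low outcome.* We claim that $\Lambda$ is strictly convex on $[0,\infty)$. Ehrhard's inequality [17] implies that $v\mapsto\Phi^{-1}(\Pr(Z\in K+v))$ is concave for every convex set $K$. The event that the low outcome wins is a translate of a convex cone, and the translation is linear in $z$. So $y(z)=-\Phi^{-1}(P_{\rm low}(\nu^z))$ is convex. It is also strictly increasing, and nonnegative for $z\ge0$. Now
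$$\Lambda(z)=L(y(z))-\log a,\qquad L(y)=\log\frac{\Phi(y)}{\Phi(-y)}.$$
The derivative $L'(y)=g(y)+g(-y)$ is positive, even and strictly convex. It is therefore strictly increasing on $[0,\infty)$, which proves the claim.

Consider the distributions on $S$ whose high entries are equal. On these, $H$ maps the log ratio $v$ of high to low to $\Lambda(sv)$. Its derivative at the fixed point is $s\Lambda'(d)>s\Lambda(d)/d=1$. ∎

The next lemma is a version of Pemantle's nonconvergence theorem [14]. We give a proof because the definition of slope includes no rate of convergence.

**Lemma 7.** *Let $f$ have slope $s$, and let $q$ be a fixed point of full support at which $DH(q)$ has an eigenvalue greater than $1$. Then $\Pr(x(t)\to q)=0$ from every state.*

*Proof.* The matrix $DP$ is the Hessian of the convex function $\mathbb E\max_i(\mu_i+Z_i)$. So on vectors with sum zero, $J=DH(q)-\mathrm{Id}$ is self-adjoint for the inner product $\sum_iv_iv_i'/q_i$, with eigenvalues at least $-1$. Work in an orthonormal eigenbasis. Let $\omega_*>0$ be the largest eigenvalue, and choose $\gamma\in(0,\omega_*)$ above all smaller eigenvalues.

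Fix a small $\eta>0$. By the slope condition and the mean value theorem, $q$ has a neighborhood $\mathcal N$ such that
$$|P(f(tx))-P(f(tx'))-DH(q)(x-x')|\le\eta|x-x'|$$
for all large $t$ and all $x,x'\in\mathcal N$ with $tx,tx'$ integral.

Suppose that convergence to $q$ has positive probability. By Lévy's zero–one law there is a state, at an arbitrarily late time $t_1$, from which the urn stays in $\mathcal N$ with probability at least $1-\eta$. Run two independent copies from it. Let $E$ be the event that both stay in $\mathcal N$, so $\Pr(E)\ge1-2\eta$. Constants below do not depend on $\eta$ or $t_1$.

The difference $Y_t=x(t)-x'(t)$ satisfies $Y_{t_1}=0$ and
$$Y_{t+1}=Y_t+\frac{JY_t+r_t+\zeta_{t+1}}{t+1},$$
where $\zeta=\xi-\xi'$, and $|r_t|\le\eta|Y_t|$ on $E$. In a coordinate with eigenvalue $\omega$,
$$Y_t=\Pi_t\sum_{u=t_1}^{t-1}\frac{r_u+\zeta_{u+1}}{(u+1)\Pi_{u+1}},\qquad\Pi_t=\prod_{u=t_1}^{t-1}\Big(1+\frac\omega{u+1}\Big)=\Theta\big((t/t_1)^\omega\big).\tag{6}$$
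For $\omega=\omega_*$, boundedness of $Y$ forces the sum over all $u\ge t_1$ to vanish. In that case we may replace the sum in (6) by minus the sum over $u\ge t$.

Put
$$D=\sup_t\,(t_1/t)^\gamma|Y_t|,\qquad K=\sup_t\Big|\sum_{u=t_1}^t\frac{\zeta_{u+1}}{u+1}\Big|.$$
Then $D<\infty$, and $\mathbb EK^2\le C/t_1$ by Doob's inequality. Use (6) when $\omega<\gamma$, and its tail form when $\omega=\omega_*$. Since $\Pi$ is monotone, summation by parts bounds the noise terms by $CK(t/t_1)^\gamma$. On $E$ the remainder terms contribute at most $C\eta D(t/t_1)^\gamma$. So $D\le CK+C\eta D$, and $D\le2CK$ on $E$ if $\eta$ is small.

In a coordinate with eigenvalue $\omega_*$, let $R=\sum_{u\ge t_1}\zeta_{u+1}/((u+1)\Pi_{u+1})$. Since the full sum in (6) vanishes, $|R|\le C\eta D\le C'\eta K$ on $E$. Azuma's inequality gives $\mathbb ER^4\le C/t_1^2$. Therefore
$$\mathbb ER^2\le C\eta^2\,\mathbb EK^2+\sqrt{2\eta\,\mathbb ER^4}\le C\sqrt\eta/t_1.$$
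But in $\mathcal N$ every outcome has probability bounded below, so each coordinate of $\zeta$ has conditional variance bounded below. The terms with $u\le2t_1$ then give $\mathbb ER^2\ge c/t_1$. For small $\eta$ this is a contradiction. ∎

**Lemma 8.** *Let $s\kappa_{|S|}<1$. For every small $\varepsilon>0$ there are $\varepsilon',c,C>0$ with the following property. Suppose that $|x(t_1)-u_S|\le\varepsilon/2$, and that for $t_1\le t<t_2\le\infty$ the conditional law of the next draw is within $\varepsilon'$ of $H(x(t))$. Then, with probability at least $1-Ce^{-ct_1}$, we have $|x(t)-u_S|\le\varepsilon$ at all times from $t_1$ to $t_2$.*

*Proof.* By Lemma 6 there is $\theta\in(1/2,1)$ such that $|H(x)-u_S|\le\theta|x-u_S|$ near $u_S$. Set $\varepsilon'=(1-\theta)\varepsilon/2$. By Azuma's inequality, with the stated probability the martingale part of $T(t)-T(t_1)$ has norm at most $\varepsilon't$ for all $t$. On this event, if the conclusion holds before time $t$, then
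$$|T(t)-tu_S|\le t_1\varepsilon/2+(t-t_1)(\theta\varepsilon+\varepsilon')+\varepsilon't\le\varepsilon t.$$
The claim follows by induction. ∎

**Lemma 9.** *Fix $a\ge1$, $b\ge2$ and $d>0$. There are $c,C>0$ such that, for each $\eta\in(0,1)$, some convex nondecreasing function $\Gamma$ on $[0,d+\eta]$ with $\Gamma(0)=0$ has the following properties.*

*(i) $\Gamma(z)\ge\Lambda(d)+cd^2-C(d+\eta-z)$.*

*(ii) Let $0\le z'\le z\le d+\eta$. Suppose that $a$ entries of $\mu$ are at least $h$, and that $b$ other entries are at least $h-z$. If two of the latter are $\mu_i=h-z'$ and $\mu_j=h-z$, then $\log(P_i(\mu)/P_j(\mu))\ge\Gamma(z)-\Gamma(z')$.*

*Proof.* Consider score vectors with $a+b$ entries in $[-d-1,0]$ and the rest $-\infty$, and points $y\in[-d-1,0]$. By Lemma 5 and compactness, there is $c>0$ such that $\partial\ell_\mu(y)/\partial\mu_l\ge2c$ for each finite entry. It follows that $\ell_\mu'(y)\le-2c$.

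Let $\Gamma$ be the greatest convex minorant of $\tilde\Lambda(z)=\Lambda(z)+cz^2$ on $[0,d+\eta]$. It is nonnegative and vanishes at $0$, so it is nondecreasing. Let $C$ be a Lipschitz constant of $\tilde\Lambda$ on $[0,d+1]$. Then the right side of (i) is an affine minorant of $\tilde\Lambda$, which proves (i).

For (ii), shift so that $h=0$, and write $\ell_z$ for $\ell_{\nu^z}$. The vector $\mu$ dominates the vector obtained from $\nu^z$ by raising entry $i$ by $z-z'$. Hence $\ell_\mu\ge\ell_z+2c(z-z')$ on $[-z,0]$. By (5),
$$\log\frac{P_i(\mu)}{P_j(\mu)}\ge B(z'):=\int_{-z}^{-z'}\ell_z(y)\,dy+c(z-z')^2.$$
With $z$ fixed, $B$ is concave on $[0,z]$, because $B''(z')=\ell_z'(-z')+2c\le0$. Also $\ell_{z'}\ge\ell_z+2c(z-z')$ on $[-z',0]$. Since $\Lambda(z)=\int_{-z}^0\ell_z$, we get
$$B(z')\ge\Lambda(z)-\Lambda(z')+2cz'(z-z')+c(z-z')^2=\tilde\Lambda(z)-\tilde\Lambda(z').$$
Thus $B(z')\ge\Gamma(z)-\Gamma(z')$ at every $z'$ where $\Gamma(z')=\tilde\Lambda(z')$, including $z'=0$. The inequality also holds at $z'=z$. On each interval between such points $\Gamma$ is affine and $B$ is concave, so it holds there too. ∎

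**Lemma 10.** *With probability $1-o(1)$ over the graph, the following holds uniformly over all count vectors $T$ with total at most $\exp(k^{1/6})$ and $\max_if(T_i)-f(1)\le k^{1/5}$. A sampling attempt returns $i$ with probability $P_i(f(T))+o(1)$.*

*Proof.* Put $\mu_i=f(T_i)-f(1)$.

*The first cap.* Write the number of synapses from $I$ to a neuron $v$ as $kp+D_v\sqrt{kp}$. By Hoeffding's inequality, with probability $1-o(1)$ we have $|D_v|\le\log k$ for all $v$, and $|\sum_{v\in A_i}D_v|\le k^{0.6}$ for all $i$. Fix such synapses. Assembly neurons have an advantage $\Omega(k)$ over the other neurons, while the noise has scale $k^{5/6}$. So $C_0\subseteq\bigcup_iA_i$ with probability $1-o(1)$.

Subtract $w(1)kp$ from each input and divide by $\sigma\sqrt{kp}$. The input of $v\in A_i$ becomes a standard normal variable plus $c_m\mu_i/\sqrt k+w_iD_v/\sigma$. Let $N_i(y)$ count the neurons of $A_i$ above $z_m+c_my/\sqrt k$, and set $v_k=\sqrt{k(m-1)}/m$. For $|y|\le2k^{1/5}$, Taylor's theorem gives
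$$\mathbb EN_i(y)=k/m+v_k(\mu_i-y)+O(k^{0.4}).$$
Also $|N_i(y)-N_i(0)|$ is a sum of independent indicators with mean $O(k^{0.7})$. Apply Bernstein's inequality on a grid of mesh $1/k$, and use monotonicity between grid points. With probability $1-o(1)$, uniformly in $y$,
$$N_i(y)=k/m+v_k(\mu_i+\tilde Z_i-y)+O(k^{0.4}),$$
where $\tilde Z_i=(N_i(0)-\mathbb EN_i(0))/v_k$. These variables are independent, and their CDFs are uniformly within $o(1)$ of $\Phi$ by the Berry–Esseen theorem.

With probability $1-o(1)$, the sum $\sum_iN_i(y)$ equals $k$ at some $y$ in this range, and there $N_i(y)=|C_0\cap A_i|$. So the assembly with the largest share of $C_0$ has law $P(\mu)+o(1)$. With probability $1-o(1)$ it leads all others by at least $\sqrt k/\log k$.

*The second cap.* Fix such a set $C_0$, with leader $A_1$ say. It is independent of the synapses inside $M$. The next inputs are independent. For $v\in A_i$ they have law $\mathrm{Bin}(k-j,p)+w_R\mathrm{Bin}(j,p)$ with $j=|C_0\cap A_i|$, and this law increases stochastically with $j$. Since $|C_0\cap A_1|\ge k/m$, we have $C_1\subseteq\bigcup_iA_i$ except with probability $e^{-\Omega(k)}$.

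By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical CDF of the inputs in each assembly is within $k^{-0.1}$ of the true CDF, except with probability $2me^{-2k^{0.8}}$. The Berry–Esseen theorem then gives a number $y$ such that
$$\frac{|C_1\cap A_1|}k=\Phi(y)+O(k^{-0.1}),\qquad\frac{|C_1\cap A_i|}k\le\Phi\Big(y-\frac c{\log k}\Big)+O(k^{-0.1})\quad(i\ne1).$$
The fractions sum to one, so $\Phi(y)\ge1/m-o(1)$. Either $\Phi(y)\ge3/4$, or $y$ lies in a fixed bounded interval. In both cases $A_1$ now leads by $\Omega(k/\log k)$.

For each $T$, this step fails with probability at most $e^{-k^{0.8}}$. There are at most $\exp(mk^{1/6})$ count vectors. By Markov's inequality and a union bound, with probability $1-o(1)$ the graph gives this step a conditional failure probability at most $1/k$ for all of them.

*The last two caps.* Given a firing set of size $k$, call a neuron *exceptional* if its input differs from its expectation by more than $k^{0.6}$. Neurons are exceptional independently, each with probability at most $2e^{-2k^{0.2}/w_R^2}$. The chance that some firing set has more than $k^{0.9}$ exceptional neurons is therefore $\exp(O(k\log k)-\Omega(k^{1.1}))=o(1)$. With probability $1-o(1)$, the firing sets $A_i$ have none.

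Under $C_1$, every unexceptional neuron of $A_1$ beats every unexceptional neuron outside it. So $|C_2\setminus A_1|\le k^{0.9}$. The inputs under $C_2$ then differ by $o(k)$ from those under $A_1$, which favor $A_1$ by $\Omega(k)$. Hence $C_3=A_1$. ∎

## 6 Discussion

The softmax is a good approximation to a single assembly sample, but it gives the wrong prediction for rehearsal. The discrepancy can act slowly. For the coin of [1], the limiting frequencies drift by less than $1/50$ each time the total count grows by a factor of $e$. The drift is systematic, however, and neither more training nor a larger network removes it. The nonuniform distributions that can be retained rely, in our construction, on a staircase rule tuned to one ratio of probabilities.

Our results concern a fixed number of disjoint assemblies, fixed recurrent weights, and rules that only strengthen synapses. Theorem 1 also leaves one boundary case undecided. When $s\kappa_r=1$ the limit is still uniform on at most $r$ outcomes, but we have not determined whether exactly $r$ can survive.

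Within this model, preserving a general distribution requires something besides potentiation. Candidates include a continuing supply of outside observations, synaptic depression, and a signal that suspends plasticity for self-generated activity. It would be interesting to know how little of each is enough.
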